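# Identifiability and Generalizability in Inverse Reinforcement Learning with an Unknown Regularizer

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse Reinforcement Learning (IRL) infers a reward function from an expert's behavior. Two experts facing different dynamics can determine the reward, provided the learner knows their regularizer, that is, exactly how they randomize. We remove this assumption. Finitely many experts then no longer suffice, but a single closed curve of environments does. For every regularizer, even a nonsmooth, nonconvex or state-dependent one, we give a rank condition on the observed policies that identifies the discount factor and, up to a positive affine transformation, the values and the regularized reward of everything the expert plays. We prove that this condition holds on a generic curve along which the expert's behavior changes in every state. In particular, the reward of a deterministic or $\varepsilon$-greedy expert is then identified exactly when each action is sometimes preferred. For smooth regularizers, almost every two-parameter family of environments suffices, however small. Within the class of analytic entropies, such a family identifies the reward, the discount factor and the regularizer together. From $K$ environments and $N$ trajectories per state, we estimate the values with error $O(1/K+1/\sqrt N)$, and we show that the term $1/K$ is unavoidable. Finally, we characterize the new environments in which the expert's behavior can be predicted.

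## 1 Introduction

Predicting how an agent will react to a change in its environment, or whether the change will benefit it, requires knowing what the agent wants. Inverse Reinforcement Learning (IRL) [1] and structural econometrics [2] try to learn this from observed decisions. One environment is not enough, because many rewards induce the same optimal policy [3].

Cao et al. [4] and Rolland et al. [5] showed that a second environment can remove the ambiguity. Under a rank condition, two entropy regularized experts determine the reward up to a constant. The argument converts action probabilities into differences of values, and for this it needs the exact regularizer. Rolland et al. list the entropy model among the main limitations of their work. They extend their result to any known differentiable strongly convex regularizer, and note that deterministic and $\varepsilon$-greedy experts fall outside the analysis. A learner who does not know a person's reward, however, is unlikely to know the law of that person's mistakes.

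We show that this knowledge is unnecessary. As the environment varies, the expert's value function obeys a linear differential equation involving only the dynamics, the observed policy and the discount factor. When the environment returns to its starting point, so must the value. The value is therefore a fixed vector of a matrix that the learner can compute. Our main result (Theorem 6) states that, for every regularizer and a generic cycle to which the expert responds in each state, this one constraint determines the discount factor, and determines the values up to a positive affine transformation.

We then derive conditions under which the reward itself can be recovered, for deterministic, $\varepsilon$-greedy and smoothly regularized experts. We also give an estimator that uses finitely many environments and never estimates the regularizer, and we characterize generalization to unseen dynamics.

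## 2 Related work

With a known regularizer, identifiability from several environments is well understood [4, 5, 6]. Schlaginhaufen and Kamgarpour [7] make the rank condition quantitative using principal angles. Yao et al. [8] study entropy regularized and optimal experts with unknown discount factors. Villin et al. [9] prove transfer rates for actively selected environments. They assume entropy regularization and explicitly exclude deterministic experts.

For deterministic experts, Amin and Singh [10] and Amin et al. [11] approximate a state-dependent reward by designing tasks adaptively. Here the environments are not adapted to the expert, and the reward also depends on the action.

Some assumption on behavior is unavoidable [12], and a wrong one can invalidate the inferred reward [13]. We assume only that the expert optimizes the same regularized objective in all environments.

### 2.1 Related works in the economics literature

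In dynamic discrete choice, the distribution of the payoff shocks plays the role of the regularizer [14]. Standard results on identifying payoffs or the discount factor take it as known [15, 16]. Without it, the closest work is that of Tang [17] and Norets and Tang [18]. They treat binary choice, consider variation in the transitions, and obtain partial identification with finitely many states. Point identification is known with continuous state variables, under exclusion restrictions [19, 20] or for binary choice with linear payoffs [21]. We use finitely many states, any number of actions, unrestricted rewards and an unknown discount factor.

Several of our tools are classical. Lemma 4 is an envelope theorem [22]; see [23] for derivatives of optimal values with respect to transitions. Closing a cycle is the integrability idea of demand theory and mechanism design [24, 25]. In static choice, cyclic monotonicity [26] and symmetry of derivatives [27] have been used to identify utility indices without knowing the shocks, and Theorem 8 is a dynamic counterpart of the latter approach. Liu and Lin [28] exclude false discount factors in dynamic games by counting dimensions, as we do. Our contribution is to show that integrability with respect to the transitions generically determines the whole value function and the discount factor.

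## 3 Preliminaries

The state set $\mathcal S$ has $n\ge3$ elements. The action set $\mathcal A$ is finite with $|\mathcal A|\ge2$, and $\Delta$ is the simplex over $\mathcal A$. For $y\in\mathbb R^{\mathcal S\times\mathcal A}$ we write $y_s=y(s,\cdot)$. Unless marked otherwise, $\|\cdot\|$ is the maximum norm or the matrix norm it induces.

An *environment* is a stochastic matrix $T$ with rows $T(\cdot|s,a)$. A policy $\pi=(\pi_s)_s$ is represented by the matrix $\Pi$ with $(\Pi y)(s)=\langle\pi_s,y_s\rangle$. Let $(Ev)(s,a)=v(s)$, so that $\Pi E=I$, and put
$$B=B_\gamma(T)=E-\gamma T .$$

A *model* $(r,\Omega,\gamma)$ consists of a reward $r\in\mathbb R^{\mathcal S\times \mathcal A}$, a discount factor $\gamma\in(0,1)$, and lower semicontinuous functions $\Omega_s:\Delta\to\mathbb R\cup\{+\infty\}$, none identically $+\infty$. As in [29], the expert maximizes the expected discounted sum of the *net reward*
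$$u_s(p)=\langle p,r_s\rangle-\Omega_s(p).$$
Bellman's equation says that $v$ is the value and $\pi$ is optimal if and only if
$$u_s(p)\le\langle p,(Bv)_s\rangle\quad\text{for all } s,p,\quad\text{with equality at }p=\pi_s. \tag{1}$$

This covers entropy regularization with state-dependent temperatures. It also covers additive payoff shocks that are independent over time and have any integrable state-dependent law [14]. For $0\le\varepsilon<1$, an *$\varepsilon$-greedy* expert plays one of the distributions $p^a=(1-\varepsilon)e_a+\varepsilon\mathbf 1/|\mathcal A|$. Its regularizer is zero on their convex hull and $+\infty$ elsewhere. The case $\varepsilon=0$ is a deterministic expert.

A model is *trivial* if $\max_p u_s(p)$ does not depend on $s$. By (1), the value of a trivial model is a constant vector in every environment, and the value of a nontrivial model is never constant. Trivial models must be excluded, since $r=0$, $\Omega=0$ explains any behavior.

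**Definition 1.** *Data* are a family $(T(\theta),\pi(\theta))_{\theta\in\Theta}$. A model is *compatible* with them if each $\pi(\theta)$ is optimal in $T(\theta)$. Let $P_s=\{\pi_s(\theta):\theta\in\Theta\}$. Data generated by a nontrivial model $(r,\Omega,\gamma)$ *identify the net reward* if every nontrivial compatible model $(\tilde r,\tilde\Omega,\tilde\gamma)$ has $\tilde\gamma=\gamma$ and satisfies, for some $\alpha>0$ and $\beta\in\mathbb R$,
$$\tilde u_s=\alpha u_s+\beta\ \text{ on }P_s\text{ for all }s,\qquad \tilde v(\theta)=\alpha v(\theta)+\tfrac{\beta}{1-\gamma}\mathbf 1\ \text{ for all }\theta. \tag{2}$$

The two statements in (2) are equivalent, because $\Pi Bv=(u_s(\pi_s))_s$. Nothing more can be identified without restricting $\Omega$. Indeed, $\Omega_s$ can be raised away from $P_s$, and linear terms can be moved between $r_s$ and $\Omega_s$.

**Definition 2.** A model is *regular* if each $\Omega_s$ is finite, continuous and strongly convex on $\Delta$, is $C^\infty$ on the relative interior, and the maximizer of $\langle p,q\rangle-\Omega_s(p)$ is interior for every $q$. A regular model is *symmetric* if all $\Omega_s$ equal one function $\Omega$ that is invariant under permutations of the actions.

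For $f$ differentiable at an interior point $p$, let $\psi_f(p)\in\mathbb R^{\mathcal A}$ be the vector such that $\langle\cdot,\psi_f(p)\rangle$ is the affine function on $\Delta$ tangent to $f$ at $p$. In a regular model, (1) becomes
$$r_s-(Bv)_s=\psi_{\Omega_s}(\pi_s)\quad\text{for all }s. \tag{3}$$
The optimal policy is then unique, and both it and the value are smooth in $T$ by the implicit function theorem.

When $\Omega$ is known, so is the right side of (3). Two experts then identify $r$ up to a constant if and only if $\operatorname{rank}\,(B_{\gamma_1}(T^1)\ \ B_{\gamma_2}(T^2))=2n-1$ [5].

## 4 Reward identification and generalization

We first give a rank condition that does not involve the regularizer (Theorem 5) and prove that it holds generically (Theorems 6 and 8). We then recover the reward itself (Corollaries 7 and 9, Theorem 10), and treat finite data (Theorems 11 and 12) and new environments (Theorem 13). All proofs are in Appendix A.

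### 4.1 Reward identifiability

Identification from finitely many experts breaks down once the regularizer is unknown, as [18] found for binary choice.

**Proposition 3.** *Suppose that a symmetric model is observed in finitely many environments, and that the probabilities $\pi^k(a|s)$ are all distinct. Then every $(\tilde r,\tilde\gamma)$ near $(r,\gamma)$ is part of a compatible symmetric model with regularizer $\Omega(p)+\sum_a g(p_a)$, where $g$ is a polynomial.*

We therefore let the environment vary along a path. The parameter $t$ indexes stationary environments, each of which the expert solves separately.

**Lemma 4.** *Let $T(t)$, $t\in[0,1]$, be absolutely continuous, and let $\pi(t)$ be a measurable choice of optimal policies for any model with discount factor $\gamma$. Then the value is an absolutely continuous solution of*
$$\Pi\,\frac{d}{dt}(B_\gamma w)=0,\qquad\text{that is,}\qquad \dot w=M_\gamma w,\quad M_\gamma=\gamma(I-\gamma\Pi T)^{-1}\Pi\dot T . \tag{4}$$

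Let $\Phi_\gamma(t)$ be the fundamental matrix of (4), with $\Phi_\gamma(0)=I$. The path is a *cycle* if $T(1)=T(0)$, and we then write $H_\gamma=\Phi_\gamma(1)$. This matrix can be computed from the data for every candidate discount factor. It always fixes $\mathbf 1$. At the true discount factor it also fixes $v(0)$.

**Theorem 5.** *Suppose that a model $(r,\Omega,\gamma)$ is observed on a cycle, and that some observed policy is suboptimal in some observed environment. If*
$$\operatorname{rank}(H_\gamma-I)=n-2, \tag{5}$$
*then (2) holds for every nontrivial compatible model with discount factor $\gamma$. If moreover*
$$\operatorname{rank}(H_{\gamma'}-I)=n-1\quad\text{for all }\gamma'\in(0,1)\setminus\{\gamma\}, \tag{6}$$
*then the data identify the net reward.*

Recovery is explicit. One finds the discount factor at which the rank drops, takes a nonconstant vector in the kernel and propagates it by (4). The net rewards are the entries of $\Pi Bv$, and the inequalities (1) fix the sign.

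Our main result is that (5) and (6) hold generically. Let $\mathcal C$ be the space of cycles with strictly positive transition probabilities, with the topology of the norm $\sup_t\|T\|+\int\|\dot T\|\,dt$.

**Theorem 6.** *Fix any nontrivial model. There is a dense $G_\delta$ subset of $\mathcal C$ on whose cycles the optimal policy is unique for almost every $t$ and one of the following holds:*

1. *in some state $s$, the distribution $\pi_s(t)$ is almost everywhere constant;*
2. *conditions (5) and (6) hold, and the data identify the net reward.*

*If the model is regular, the set can be chosen so that the second alternative always holds.*

Neither the true model nor its competitors need be smooth or convex. This lets us treat the experts left out of [5].

**Corollary 7.** *Suppose that data from a deterministic or $\varepsilon$-greedy expert identify the net reward, as they do on a generic cycle along which no $\pi_s$ is almost everywhere constant. Among nontrivial models of the same kind, $r$ is identified up to a positive affine transformation if and only if $p^a\in P_s$ for all $s,a$.*

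**Remark 1.** Some experts add noise to the unregularized optimal policy without planning for it, for instance through a softmax of $Q^*$. Their most likely actions form a deterministic optimal policy, so Corollary 7 applies to them too.

For regular experts, arbitrarily small linear variations of the dynamics are enough.

**Theorem 8.** *Fix a nontrivial regular model. Let $T^0$ be a strictly positive environment whose transitions depend on the action in at least two states, and let $m\ge2$. For Lebesgue almost every choice of matrices $D_1,\dots,D_m$ with $D_i\mathbf 1=0$, and every sufficiently small $\rho>0$, the policies in the environments*
$$T(\theta)=T^0+\theta_1D_1+\dots+\theta_mD_m,\qquad\|\theta\|\le\rho,$$
*identify the net reward.*

For symmetric models, the net reward can be split into reward and regularizer. Call $\Omega$ an *analytic entropy* if $\Omega(p)=\sum_a\phi(p_a)$ with $\phi$ real-analytic on $(0,1)$. This infinite-dimensional class contains the Shannon and Tsallis regularizers at all temperatures. By Proposition 3, finitely many experts do not suffice within it.

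**Corollary 9.** *In Theorem 8, suppose that the true and competing models are symmetric and that either*

1. *their regularizers are analytic entropies, or*
2. *their regularizers are real-analytic on the interior of $\Delta$, and $m\ge|\mathcal A|-1$.*

*Then, for almost every $(D_i)$, every compatible competitor satisfies $\tilde\gamma=\gamma$, $\tilde r=\alpha r+\beta$ and $\tilde\Omega=\alpha\Omega+c$ for some $\alpha>0$ and $\beta,c\in\mathbb R$.*

Without analyticity, the answer depends on which distributions are played. Let a permutation $\sigma$ of $\mathcal A$ act on vectors by $(\sigma p)_{\sigma(a)}=p_a$. The *overlap graph* on $\mathcal S\times\mathcal A$ joins $(s,a)$ to $(s',\sigma(a))$ whenever $\sigma P_s\cap P_{s'}\neq\emptyset$.

**Theorem 10.** *Suppose that data from a symmetric model on a compact set of environments identify the net reward. Every nontrivial compatible symmetric model has a reward $\alpha r+g$, where $\alpha>0$ and $g$ is constant on the components of the overlap graph. Conversely, $r+g$ is the reward of such a model for every sufficiently small $g$ of this kind.*

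*In particular, if $r$ takes at least three values, it is identified up to a positive affine transformation if and only if the graph is connected.*

For example, the graph is connected if, in each state, the expert plays uniformly in some observed environment.

We next replace the continuum of exact policies by finite data, assuming that $\gamma$ is known. Put $h=\gamma/(1-\gamma)$, and consider a $C^2$ periodic cycle with $h\|\dot T\|\le L$ and $h\|\ddot T\|\le L$. Let $T_k=T(k/K)$ and $D_k=T_{k+1}-T_k$, with indices modulo $K$. Expert $k$ may use any stationary policy whose value $V_k$ in $T_k$ is within $\epsilon$ of optimal in every state.

From each state, we observe $N/K\ge1$ independent trajectories of each expert. Each is stopped at an independent time $\tau$ with $\mathbb P(\tau=j)=(1-\gamma)\gamma^j$. Let row $s$ of $\hat M_k$ be the average of $hD_k(\cdot|s_\tau,a_\tau)$ over the trajectories of expert $k$ started at $s$, and put
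$$\hat\Phi_k=(I+\hat M_{k-1})\cdots(I+\hat M_0).$$
Restrict $\hat\Phi_K-I$ to $\mathbf 1^\perp$. Let $\hat x$ be a right singular vector for its smallest singular value, and let $\hat\sigma$ be its second smallest singular value.

**Theorem 11.** *Let $b=\frac12\max_k(\max_s V_k(s)-\min_s V_k(s))$ and*
$$\eta=e^L\left(\frac{(L+3L^2)b}{K}+Lb\sqrt{\frac{2\log(2n/\delta)}{N}}+2K\epsilon\right).$$
*For every model, with probability at least $1-\delta$,*
$$\max_{k\le K}\|\hat\Phi_kV_0-V_k\|\le\eta\qquad\text{and}\qquad \operatorname{dist}_2\big(V_0,\operatorname{span}\{\mathbf 1,\hat x\}\big)\le\frac{\sqrt n\,\eta}{\hat\sigma}.$$
*If $\epsilon=0$, the optimal policy is almost everywhere unique and (5) holds, then $\hat\sigma$ converges in probability to a positive constant as $K\to\infty$.*

For optimal experts and $K\ge\sqrt N$, the values are thus estimated at the parametric rate, up to an affine transformation whose sign must be fixed separately. A single trajectory per state and environment is allowed. For deterministic experts the same rate holds for the rewards of played actions, since $r(s,a)=(B_\gamma(T_k)V_k)(s,a)$ whenever expert $k$ plays $a$ in $s$.

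The last result of this part gives converses to Theorems 5 and 11.

**Theorem 12.** *Consider a regular model and a $C^\infty$ periodic cycle along which each $\pi_s$ traces a simple closed curve with nonzero velocity.*

1. *If (5) fails, some nontrivial compatible regular model with discount factor $\gamma$ violates (2).*
2. *There is $c>0$ with the following property. Take any $K$ environments on the cycle, including $T(0)$, and any $w_0$ with $\|w_0\|\le c/K$. Some regular model with discount factor $\gamma$ is compatible with these $K$ experts and has value $v(0)+w_0$ in $T(0)$.*

When $|\mathcal A|\ge3$, small circles in almost every family of Theorem 8 satisfy this hypothesis.

### 4.2 Generalization to unknown environments

When Corollary 7 or 9 identifies the reward, the recovered model has the true optimal policies in every environment. With an unrestricted regular regularizer, this holds only in some environments. We say that the data *generalize to* $T'$ if all nontrivial compatible regular models have the same optimal policy in $T'$.

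**Theorem 13.** *Suppose that data from a regular model on a compact set of environments identify the net reward. They generalize to $T'$ if and only if there are $v'\in\mathbb R^{\mathcal S}$ and parameters $\theta_s\in\Theta$ such that*
$$\big(B_\gamma(T')v'\big)_s=\big(B_\gamma(T(\theta_s))\,v(\theta_s)\big)_s\quad\text{for all }s. \tag{7}$$
*The optimal policy in $T'$ is then $\pi'_s=\pi_s(\theta_s)$.*

Condition (7) is invariant under (2), so it can be checked from the data. Different states may borrow their behavior from different observed environments. In particular, almost every family of Theorem 8 with $m\ge|\mathcal A|-1$ generalizes to a full neighborhood of $T^0$, which has dimension $n(n-1)|\mathcal A|$.

## 5 A worked example

We illustrate Theorem 5 on a stopping problem with sparse transitions and known $\gamma$. There is a decision state $s$ and two absorbing states, $\mathsf g$ and $\mathsf b$, with $v(\mathsf g)>v(\mathsf b)$. *Waiting* stays in $s$ with probability $x$, and *stopping* moves to $\mathsf g$ with probability $y$. In both cases the remaining probability goes to $\mathsf b$.

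Let $p(x,y)$ be the observed probability of waiting, and normalize $v(\mathsf b)=0$ and $v(\mathsf g)=1$. For $w=v(s)$, equation (4) reads
$$(1-\gamma px)\,\dot w=\gamma\big(p\,w\,\dot x+(1-p)\,\dot y\big).$$
One counterclockwise turn around $[x_1,x_2]\times[y_1,y_2]$ maps $w$ to $\lambda w+c$, where $\lambda$ and $c$ are computed from the data and
$$\log\lambda=\int_{x_1}^{x_2}\left(\frac{\gamma p(x,y_1)}{1-\gamma x\,p(x,y_1)}-\frac{\gamma p(x,y_2)}{1-\gamma x\,p(x,y_2)}\right)dx.$$

The equation gives $0\le\partial_yw\le\gamma$. Hence the continuation advantage of stopping, $\gamma(y-xw)$, increases strictly with $y$. Adding the optimality inequalities at $y_1$ and $y_2$ yields $p(x,y_1)\ge p(x,y_2)$ for any regularizer. If this inequality is strict on a set of positive measure, then $\lambda>1$, condition (5) holds, and $w(x_1,y_1)=c/(1-\lambda)$.

As a check, take $\gamma=1/2$ and a deterministic expert with rewards $1/2$ in $\mathsf g$, $0$ in $\mathsf b$, $1/6$ for waiting and $0$ for stopping. On the unit square it switches at $(1,2/3)$ and $(0,1/3)$. These two observations give $\lambda=2$ and $c=-1/6$. We recover $w(0,0)=1/6$, which is the reward for waiting.

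## 6 Conclusion

Variation in the dynamics can replace knowledge of how an expert randomizes. A generic cycle to which the expert responds in every state reveals its discount factor and its net reward. Under the conditions given above, it also reveals the reward and the behavior in new environments. Three limitations remain.

**Structured environments.** The genericity results allow all transition probabilities to vary. Families with a fixed support or exogenous variables must be checked with Theorem 5. We have proved that its rank condition is necessary only in the setting of Theorem 12.

**Finite data.** Theorem 11 assumes known transitions and a known discount factor. Corollary 9 relies on analytic continuation and comes with no rate.

**A common objective.** The regularizer may be arbitrary, but it must be the same in all environments, and the expert must know the dynamics.

## References

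[1] A. Ng and S. Russell. Algorithms for inverse reinforcement learning. ICML, 2000.

[2] J. Rust. Optimal replacement of GMC bus engines: An empirical model of Harold Zurcher. *Econometrica*, 1987.

[3] A. Ng, D. Harada and S. Russell. Policy invariance under reward transformations. ICML, 1999.

[4] H. Cao, S. Cohen and L. Szpruch. Identifiability in inverse reinforcement learning. NeurIPS, 2021.

[5] P. Rolland, L. Viano, N. Schürhoff, B. Nikolov and V. Cevher. Identifiability and generalizability from multiple experts in inverse reinforcement learning. NeurIPS, 2022.

[6] A. Schlaginhaufen and M. Kamgarpour. Identifiability and generalizability in constrained inverse reinforcement learning. ICML, 2023.

[7] A. Schlaginhaufen and M. Kamgarpour. Towards the transferability of rewards recovered via regularized inverse reinforcement learning. NeurIPS, 2024.

[8] J. Yao, W. Pan, F. Doshi-Velez and B. Engelhardt. Inverse reinforcement learning with multiple planning horizons. arXiv:2409.18051, 2024.

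[9] V. Villin, T. Freihaut, A. Schlaginhaufen, C. Dimitrakakis, M. Kamgarpour and G. Ramponi. Inferring transferable rewards via active inverse reinforcement learning. arXiv:2611.03296, 2026.

[10] K. Amin and S. Singh. Towards resolving unidentifiability in inverse reinforcement learning. arXiv:1601.06569, 2016.

[11] K. Amin, N. Jiang and S. Singh. Repeated inverse reinforcement learning. NeurIPS, 2017.

[12] S. Armstrong and S. Mindermann. Occam's razor is insufficient to infer the preferences of irrational agents. NeurIPS, 2018.

[13] J. Skalse and A. Abate. Misspecification in inverse reinforcement learning. AAAI, 2023.

[14] K. Chiong, A. Galichon and M. Shum. Duality in dynamic discrete-choice models. *Quantitative Economics*, 2016.

[15] T. Magnac and D. Thesmar. Identifying dynamic discrete decision processes. *Econometrica*, 2002.

[16] J. Abbring and Ø. Daljord. Identifying the discount factor in dynamic discrete choice models. *Quantitative Economics*, 2020.

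[17] X. Tang. Rationalizable counterfactual choice probabilities in dynamic binary choice processes. PIER Working Paper 09-022, 2009.

[18] A. Norets and X. Tang. Semiparametric inference in dynamic binary choice models. *Review of Economic Studies*, 2014.

[19] J. Blevins. Nonparametric identification of dynamic decision processes with discrete and continuous choices. *Quantitative Economics*, 2014.

[20] L.-Y. Chen. Identification of discrete choice dynamic programming models with nonparametric distribution of unobservables. *Econometric Theory*, 2017.

[21] N. Buchholz, M. Shum and H. Xu. Semiparametric estimation of dynamic discrete-choice models. arXiv:1605.08369, 2016.

[22] P. Milgrom and I. Segal. Envelope theorems for arbitrary choice sets. *Econometrica*, 2002.

[23] P. Kern, A. Simroth and H. Zähle. First-order sensitivity of the optimal value in a Markov decision model with respect to deviations in the transition probability function. arXiv:1909.07781, 2019.

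[24] L. Hurwicz and H. Uzawa. On the integrability of demand functions. In *Preferences, Utility, and Demand*, 1971.

[25] J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics*, 1987.

[26] X. Shi, M. Shum and W. Song. Estimating semi-parametric panel multinomial choice models using cyclic monotonicity. *Econometrica*, 2018.

[27] R. Allen and J. Rehbeck. Identification with additively separable heterogeneity. *Econometrica*, 2019.

[28] H. Liu and Z. Lin. What variation identifies payoffs in a dynamic game? arXiv:2609.14069, 2026.

[29] M. Geist, B. Scherrer and O. Pietquin. A theory of regularized Markov decision processes. ICML, 2019.

[30] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.

## A Proofs

We write $AC$ for the absolutely continuous functions on $[0,1]$, with the norm used for $\mathcal C$, and $AC_0$ for those vanishing at both ends. The Euclidean unit sphere of $\mathbf 1^\perp\subset\mathbb R^{\mathcal S}$ is denoted by $\mathbb S$ and has dimension $n-2$. We use two elementary facts.

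**(F1)** If $\Omega_s$ is regular and $f$ is smooth with sufficiently small $C^2$ norm on $\Delta$, then $\Omega_s+f$ is regular. Strong convexity clearly persists. A maximizer $p$ of $\langle\cdot,q\rangle-\Omega_s-f$ also maximizes $\langle\cdot,q-\nabla f(p)\rangle-\Omega_s$, so it is interior.

**(F2)** Let $F(\zeta,z)\in\mathbb R^k$ be $C^1$, with $\zeta$ in an open subset of $\mathbb R^d$ and $z$ in a manifold of dimension less than $k$. If $\partial_\zeta F$ is onto everywhere, then $F(\zeta,\cdot)$ has no zero for almost every $\zeta$. Indeed, $F^{-1}(0)$ is empty or a $C^1$ manifold of dimension less than $d$, so its projection to $\mathbb R^d$ is null.

### A.1 Proof of Proposition 3

Let $v^k$ be the true value in $T^k$, and put $d^k=\tilde r-r+(\tilde\gamma-\gamma)T^kv^k$. Hermite interpolation gives a polynomial $g$ of fixed degree, depending linearly on $(d^k)_k$, such that
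$$g'(x)=d^k(s,a),\qquad g(x)=x\,d^k(s,a)\qquad\text{at }x=\pi^k(a|s).$$
Then $f(p)=\sum_ag(p_a)$ satisfies $\psi_f(\pi^k_s)=d^k_s$. Near $(r,\gamma)$, the model $(\tilde r,\Omega+f,\tilde\gamma)$ is regular by (F1). It satisfies (3) with the same $v^k$ and $\pi^k$. ∎

### A.2 Proofs of Lemma 4 and Theorem 5

The Bellman operator is a $\gamma$-contraction whose fixed points are bounded uniformly in $T$. Replacing $T$ by $T'$ changes its value at $v$ by at most $\gamma\|T-T'\|\|v\|$. So the value is Lipschitz in $T$, and $v(t)$ is absolutely continuous.

Fix $t\in(0,1)$ at which $T$ and $v$ are differentiable. By (1), each coordinate of $t'\mapsto\Pi(t)B(t')v(t')$ is minimized at $t'=t$. Its derivative therefore vanishes there, which is (4). This proves Lemma 4.

In Theorem 5 the true model is nontrivial, since a trivial model has the same optimal policies in all environments. By (5), $\ker(H_\gamma-I)=\operatorname{span}\{\mathbf 1,v(0)\}$. For any nontrivial compatible model, Lemma 4 shows that $\tilde v(0)$ is a nonconstant fixed vector of $H_{\tilde\gamma}$. Under (6), this forces $\tilde\gamma=\gamma$.

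When $\tilde\gamma=\gamma$, we get $\tilde v(0)=\alpha v(0)+\frac\beta{1-\gamma}\mathbf 1$ with $\alpha\ne0$. By linearity of (4), this relation holds for all $t$. Consequently, the slack in (1) of any played distribution in any observed environment is $\alpha$ times its true slack. Both slacks are nonnegative, and one true slack is positive. Hence $\alpha>0$. ∎

### A.3 Proof of Theorem 6

The idea is to perturb a cycle without changing the expert's policies. The matrix $H_{\gamma'}$ depends smoothly on such perturbations, however irregular $\Omega$ is.

For $z\in\mathbb R^{\mathcal A}$, let $W_s(z)=\max_p\{u_s(p)-\langle p,z\rangle\}$, and let $O_s(z)$ be the set of maximizers. The function $W_s$ is convex and Lipschitz, and $W_s(z+c\mathbf 1)=W_s(z)-c$. The correspondence $O_s$ has a closed graph. It is a singleton wherever $W_s$ is differentiable, hence almost everywhere. By (1), $v$ is the value exactly when $y=Bv$ satisfies $W_s(y_s)=0$ for all $s$. The optimal policies are then those with $\pi_s\in O_s(y_s)$.

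For nonconstant $x\in\mathbb R^{\mathcal S}$, let $\nu(x)=x^\circ/\|x^\circ\|_2^2$, where $x^\circ$ is the projection of $x$ on $\mathbf 1^\perp$. Thus $\nu(x)^\top\mathbf 1=0$ and $\nu(x)^\top x=1$.

Take $T\in\mathcal C$ with value $v$, and let $y=Bv$. Suppose that $\tilde y$ is periodic, close to $y$ in $AC$, and satisfies $W_s(\tilde y_s)=0$ for all $s$. Then
$$\tilde T=T+\gamma^{-1}(y-\tilde y)\,\nu(v)^\top \tag{8}$$
is a nearby cycle in $\mathcal C$ with $B_\gamma(\tilde T)v=\tilde y$. Its value is therefore $v$, and its optimal distributions are the elements of $O_s(\tilde y_s)$.

**Step 1: uniqueness is generic.** Let $\mathcal C_1$ be the set of cycles on which the optimal policy is almost everywhere unique. It is the zero set of $\sum_s\int\operatorname{diam}O_s(y_s(t))\,dt$. This functional is upper semicontinuous, by the closed graph and Fatou's lemma. So $\mathcal C_1$ is a $G_\delta$.

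To prove density, fix a cycle. For $d\in\mathbb R^{\mathcal A}$, put $c_{s,d}(t)=W_s(y_s(t)+d)$ and $\tilde y_s=y_s+d+c_{s,d}\mathbf 1$, so that $W_s(\tilde y_s)=0$. By Fubini's theorem, for almost every $d$, all the sets $O_s(\tilde y_s(t))$ are singletons for almost every $t$. Let $d\to0$ along a sequence of such vectors. Then $c_{s,d}\to0$ uniformly.

As in Lemma 4, for almost every $t$ we have $\dot c_{s,d}=-\langle p,\dot y_s\rangle$ for all $p\in O_s(y_s+d)$. The case $d=0$ shows that $\langle p,\dot y_s\rangle=0$ for all $p\in O_s(y_s)$. The closed graph now gives $\dot c_{s,d}\to0$ almost everywhere. By dominated convergence, $\tilde y\to y$ in $AC$, and (8) shows that $\mathcal C_1$ is dense.

Convergence of cycles within $\mathcal C_1$ implies almost everywhere convergence of the policies, and hence $L^1$ convergence of the coefficients in (4). It follows that $H_{\gamma'}$ is jointly continuous on $\mathcal C_1\times(0,1)$. It also follows that
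$$\mathcal R=\{T\in\mathcal C_1:\text{ no }\pi_s\text{ is almost everywhere constant}\}$$
is open in $\mathcal C_1$.

**Step 2: a spanning condition.** We show that the following condition holds on a dense subset of $\mathcal R$:
$$\text{the vectors }\int_0^1\Pi\,\tfrac{d}{dt}(Tx)\,dt,\quad x\in AC_0,\quad\text{span }\mathbb R^{\mathcal S}. \tag{9}$$

Let $T\in\mathcal R$, and regard $t$ as a point of the circle. By connectedness, each $s$ has a point $t_s$ such that $\pi_s$ is not almost everywhere constant on any neighborhood of $t_s$. Apply (8) with $\tilde y_s(t)=y_s(t+\delta_s)$ for small $\delta_s$. Translation is continuous in the periodic $AC$ norm, and the new cycle is in $\mathcal R$. We may therefore assume that the points $t_s$ are distinct and lie in $(0,1)$.

Choose small disjoint open intervals $J_s\ni t_s$. Since $n\ge3$, each carries an absolutely continuous unit vector $\kappa(t)$ orthogonal to $\mathbf 1$ and $v(t)$. The distributional derivative of $\pi_s$ is nonzero on $J_s$. Hence there is a smooth $\mathbb R^{\mathcal S\times\mathcal A}$-valued function $\xi^s$, compactly supported in $J_s$ and zero outside block $s$, with $\int\Pi\dot\xi^s\,dt=e_s$.

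Let $x^s=\chi_s\kappa$, where $\chi_s$ is a smooth cutoff supported in $J_s$ and equal to $1$ on the support of $\xi^s$. Put $D=\sum_s\xi^s\kappa^\top$. Then $D\mathbf 1=Dv=0$, so $T+\delta D$ has the same values and policies as $T$ for small $\delta$. Also $Dx^s=\xi^s$. The matrix with columns $\int\Pi\frac d{dt}((T+\delta D)x^s)\,dt$ is thus a fixed matrix plus $\delta I$. It is invertible for small $\delta\neq0$, which gives (9).

**Step 3: perturbations that preserve the policies.** Fix $T\in\mathcal R$ satisfying (9). Let $\mathcal P$ be the vector space of pairs $(D,x)$ of $AC_0$ functions with
$$D\mathbf 1=0,\qquad \gamma Dv=Bx .$$
For small $(D,x)\in\mathcal P$, define
$$T^{D,x}=T+D-(Dx)\,\nu(v+x)^\top\in\mathcal C .$$
Then
$$B_\gamma(T^{D,x})(v+x)=Bv+Bx-\gamma Dv=y.$$
So $T^{D,x}$ has value $v+x$ and the same optimal policies as $T$. In particular it lies in $\mathcal R$, and its value at $t=0$ is still $v(0)$.

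Let $F(D,x;\gamma',w_0)=(H_{\gamma'}-I)w_0$, computed on the cycle $T^{D,x}$. Restrict $(D,x)$ to any finite-dimensional subspace of $\mathcal P$. Since $\Pi$ is fixed, the coefficient of (4) is a smooth $L^1$-valued function of $(D,x,\gamma')$, and so $F$ is $C^1$. The derivative of $T^{D,x}$ at the origin is $D$.

*Claim.* Let $w_0$ be nonconstant, and suppose that $\gamma'\ne\gamma$ or $w_0\notin\operatorname{span}\{\mathbf 1,v(0)\}$. Then the derivatives of $F$ at $(D,x)=0$ in the directions of $\mathcal P$ span $\mathbb R^{\mathcal S}$.

To prove this, write $B'=B_{\gamma'}$, $\Phi=\Phi_{\gamma'}$ and $w=\Phi w_0$. The vector $w(t)$ is never constant, because $\Phi(t)$ is invertible and fixes $\mathbf 1$. Let $\lambda$ be orthogonal to all the derivatives, and define
$$\mu(t)=\lambda^\top\Phi(1)\Phi(t)^{-1}(\Pi B')^{-1},\qquad \ell(\xi)=\int_0^1\mu\,\Pi\,\dot\xi\,dt .$$
For every $z\in AC$,
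$$\mu\Pi\tfrac d{dt}(B'z)=\lambda^\top\Phi(1)\Phi^{-1}(\dot z-M_{\gamma'}z)=\tfrac d{dt}\big(\lambda^\top\Phi(1)\Phi^{-1}z\big). \tag{10}$$
In particular, $\ell(B'z)=0$ for $z\in AC_0$.

Differentiating (4) in the direction $(D,x)$ shows that the variation $w^{(1)}$ of $w$ satisfies
$$\Pi\tfrac d{dt}(B'w^{(1)})=\gamma'\,\Pi\tfrac d{dt}(Dw),\qquad w^{(1)}(0)=0.$$
By (10), $\lambda^\top w^{(1)}(1)=\gamma'\ell(Dw)$. Therefore
$$\ell(Dw)=0\quad\text{for all }(D,x)\in\mathcal P. \tag{11}$$

Let $U$ be the set of times at which $\mathbf 1,v,w$ are linearly independent. Let $U'$ be the set on which $\omega=\nu(v)^\top w$ is nonzero. Both sets are relatively open, and they cover $[0,1]$ because $w$ is never constant. We apply (11) on each.

* Let $\xi\in AC_0$ have support in $U$. Let $\kappa(t)$ be the vector in $\operatorname{span}\{\mathbf 1,v,w\}$ with $\kappa^\top\mathbf 1=\kappa^\top v=0$ and $\kappa^\top w=1$. Then $(\xi\kappa^\top,0)\in\mathcal P$, so $\ell(\xi)=0$.
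* Let $z\in AC_0$ have support in $U'$. Then $\big(\omega^{-1}(Bz)\nu(v)^\top,\ \gamma z/\omega\big)\in\mathcal P$, so $\ell(Bz)=0$.

A smooth partition of unity now gives $\ell(Bz)=0$ for all $z\in AC_0$.

If $\gamma'\neq\gamma$, we combine this with $\ell(B'z)=0$ and obtain $\ell(Ez)=\ell(Tz)=0$ for all $z\in AC_0$. If $\gamma'=\gamma$, then $\mathbf 1,v,w$ are independent solutions of the same linear equation. In that case $U=[0,1]$, and the same two identities hold.

The identity $\ell(Ez)=\int\mu\dot z\,dt=0$ shows that $\mu$ is almost everywhere constant. The identity $\ell(Tz)=0$ and (9) then give $\mu=0$. Hence $\lambda=0$, which proves the claim.

**Step 4: counting dimensions.** For $j\ge2$, let $\Gamma_j=\{\gamma'\in[1/j,1-1/j]:|\gamma'-\gamma|\ge1/j\}$. Let $\mathcal R_j$ consist of the cycles in $\mathcal R$ that satisfy (5), and satisfy (6) for $\gamma'\in\Gamma_j$. These are the largest possible ranks and $\Gamma_j$ is compact, so $\mathcal R_j$ is open in $\mathcal R$.

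To show that it is dense in $\mathcal R$, take $T$ as in Step 3 and consider the compact set
$$Z=(\Gamma_j\times\mathbb S)\ \cup\ \big(\{\gamma\}\times\{w_0\in\mathbb S:w_0\perp v(0)\}\big).$$
The claim applies at every point of $Z$. By compactness, there is a finite-dimensional subspace of $\mathcal P$ along which the derivative of $F$ is onto, for all small $(D,x)$ in the subspace and all $(\gamma',w_0)$ in a neighborhood of $Z$ in $(0,1)\times\mathbb S$.

This neighborhood has dimension $n-1$, while $F$ has $n$ components. By (F2), $F$ has no zero on $Z$ for almost every small $(D,x)$ in the subspace. The corresponding cycles belong to $\mathcal R_j$.

The union of $\mathcal R_j$ with the relative interior of $\mathcal C_1\setminus\mathcal R$ is thus open and dense in $\mathcal C_1$. The space $\mathcal C$ is open in a closed affine subspace of a Banach space, so Baire's theorem applies to it and to $\mathcal C_1$. The intersection of these unions over $j$ is the required dense $G_\delta$. On a cycle in $\mathcal R$, two different policies are each uniquely optimal at some time, so Theorem 5 applies.

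Finally, suppose that the model is regular. Then $\mathcal C_1=\mathcal C$. A constant $\pi_s$ can be replaced by a small nonconstant smooth loop $p(t)$, using (8) with $\tilde y_s=r_s-\psi_{\Omega_s}(p(t))$. So $\mathcal R$ is dense, and the interior of its complement is empty. ∎

### A.4 Proof of Corollary 7

The vectors $p^a$ form a basis of $\mathbb R^{\mathcal A}$. If all of them lie in every $P_s$, then (2) gives $\tilde r=\alpha r+\beta$.

If $p^a\notin P_s$, lower $\langle p^a,r_s\rangle$ while keeping $\langle p^{a'},r_s\rangle$ fixed for $a'\ne a$. Condition (1) still holds with the same values and policies. The net rewards of the played distributions are unchanged, and they are not all equal because the model is nontrivial. An affine map relating the two rewards would thus be the identity, yet the rewards differ. ∎

### A.5 Proof of Theorem 8

Let a nontrivial compatible model have discount factor $\gamma'$ and value $w(\theta)$. The observed policy is smooth. Lemma 4, applied on coordinate segments, gives
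$$\partial_iw=\gamma'R_{\gamma'}\Pi D_iw,\qquad R_{\gamma'}=(I-\gamma'\Pi T)^{-1}.$$
Hence $w$ is smooth, and
$$\partial_i(Tw)=Q_{\gamma'}D_iw,\qquad Q_{\gamma'}=I+\gamma'TR_{\gamma'}\Pi=(I-\gamma'T\Pi)^{-1}.$$
Differentiate the identities $\Pi\,\partial_i(B_{\gamma'}w)=0$, equate the mixed partial derivatives, and use $(\partial_j\Pi)E=0$. This gives
$$(\partial_1\Pi)\,Q_{\gamma'}D_2w-(\partial_2\Pi)\,Q_{\gamma'}D_1w=0 . \tag{12}$$

From now on, everything is evaluated at $\theta=0$. Let $\Sigma_s$ be the Jacobian of $q\mapsto\arg\max_p\{\langle p,q\rangle-\Omega_s(p)\}$ at $r_s+\gamma(Tv)_s$. It is the Hessian of the convex conjugate of $\Omega_s$, so it is symmetric, and its image is $\mathbf 1^\perp$. Define matrices $\Lambda(z)$ by $(\Lambda(z)z')(s)=z_s^\top\Sigma_sz'_s$. For the true model,
$$\partial_i\pi_s=\Sigma_s(z_i)_s,\qquad\partial_i\Pi=\Lambda(z_i),\qquad\text{where } z_i=\gamma Q_\gamma D_iv. \tag{13}$$
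Since $v$ is nonconstant, the linear map $D_i\mapsto z_i$ is onto $\mathbb R^{\mathcal S\times\mathcal A}$.

Equation (12) is linear in $w$ and is satisfied by $\mathbf 1$, so we may take $w\in\mathbb S$. We exclude two kinds of solutions for almost every $(D_1,D_2)$. The exceptional sets are $\sigma$-compact, so Fubini's theorem applies to them.

*Solutions with $w\notin\operatorname{span}\{\mathbf 1,v\}$.* For almost every $D_1$, all the vectors $\Sigma_s(z_1)_s$ are nonzero, and so $\Lambda(z_1)$ is onto. Fix such a $D_1$, and fix $D_2v$. The second term of (12) does not depend on the remaining coordinates of $D_2$, while $D_2w$ can be any vector. The left side of (12) is thus an affine surjection from these coordinates to $\mathbb R^n$. The pair $(\gamma',w)$ ranges over a manifold of dimension $n-1$, so (F2) applies.

*Solutions with $w\in\operatorname{span}\{\mathbf 1,v\}$ and $\gamma'\ne\gamma$.* We may take $w=v$. We have $Q_{\gamma'}Q_\gamma^{-1}=I+(\gamma'-\gamma)TR_{\gamma'}\Pi$ and $\Lambda(z_1)z_2=\Lambda(z_2)z_1$. So (12) reduces to
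$$\Lambda(z_1)TR_{\gamma'}\Pi z_2-\Lambda(z_2)TR_{\gamma'}\Pi z_1=0 . \tag{14}$$
Let $s,s'$ be two states in which the transitions depend on the action. Rows $s$ and $s'$ of the matrix $(\Lambda(z_1)T\ \ \Lambda(z_2)T)$ are independent for suitable $z_1$ supported in block $s$ and $z_2$ supported in block $s'$. Minors are polynomials, so these rows are independent for almost every $(z_1,z_2)$.

Replacing $z_i$ by $z_i+Ex_i$ leaves $\Lambda(z_i)$ unchanged and adds $x_i$ to $\Pi z_i$. Coordinates $s$ and $s'$ of (14) therefore form an affine surjection from $(x_1,x_2)$ to $\mathbb R^2$. The parameter $\gamma'$ is one-dimensional, so (F2) applies again.

For almost every $(D_i)$, we conclude that $\gamma'=\gamma$ and that $w(0)$ is an affine transformation of $v(0)$ with slope $\alpha\neq0$. Lemma 4 extends this relation to all $\theta$. The true optimal policy is unique and nonconstant, so $\alpha>0$ as in Section A.2. ∎

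### A.6 Proofs of Corollary 9 and Theorem 10

Consider a nontrivial compatible symmetric model. In Corollary 9, nontriviality is automatic because the observed policy varies. Put $g=\tilde r-\alpha r-\beta$ and $f=\tilde\Omega-\alpha\Omega$. By (2) and (3),
$$g_s=\psi_f(p)\quad\text{for all }s\text{ and }p\in P_s. \tag{15}$$

*Corollary 9.* By (13), the derivatives $\partial_i\pi_s(0)$ are generic vectors of $\mathbf 1^\perp$. If $m\ge|\mathcal A|-1$, then $P_s$ contains a neighborhood of $\pi_s(0)$. By (15), $f$ is affine there, and by analyticity it is affine everywhere. A permutation-invariant affine function on $\Delta$ is constant.

It remains to treat analytic entropies with $|\mathcal A|\ge4$. For $a\ne a'$, the pairs $(p_a,p_{a'})$ with $p\in P_s$ cover an open subset of the plane. With $k=\tilde\phi'-\alpha\phi'$, equation (15) gives
$$k(p_a)-k(p_{a'})=g(s,a)-g(s,a')$$
on this set. So $k$ is constant on an interval, and hence on $(0,1)$. Again $f$ is constant. In both cases, (15) shows that $g$ is constant. ∎

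*Theorem 10.* By symmetry, $\psi_f(\sigma p)=\sigma\psi_f(p)$. If $\sigma P_s$ meets $P_{s'}$, then (15) gives $\sigma g_s=g_{s'}$. So $g$ is constant on the components of the overlap graph.

Conversely, let $g$ be constant on components. Attach the vector $\sigma g_s$ to each of the finitely many compact sets $\sigma P_s$. By the definition of the graph, sets that meet carry the same vector. There is therefore a smooth $f$ equal to $\langle\cdot,\sigma g_s\rangle$ near each $\sigma P_s$. Averaging over permutations makes $f$ invariant and preserves this property. By doing this for a basis, we can make $f$ depend linearly on $g$.

For small $g$, the model $(r+g,\Omega+f,\gamma)$ is symmetric by (F1). It satisfies (3) with the original values and policies.

Finally, suppose that the graph is disconnected and that $r$ takes at least three values. The indicator of a component takes exactly two values, so it is not in $\operatorname{span}\{\mathbf 1,r\}$. Adding a small multiple of it to $r$ gives a compatible reward that is not an affine transformation of $r$. ∎

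### A.7 Proof of Theorem 11

Let $G_k=\gamma(I-\gamma\Pi_kT_k)^{-1}\Pi_k$ and $M_k=G_kD_k$. Row $s$ of $G_k/h$ is the law of $(s_\tau,a_\tau)$ for a trajectory started at $s$. Hence $\mathbb E\hat M_k=M_k$. Both matrices annihilate $\mathbf 1$ and have norm at most $L/K$.

*Discretization error.* Let $V_k^\pm$ be the value of expert $k$'s policy in $T_{k\pm1}$. Subtracting the policy evaluation equations gives
$$V_k^+-V_k=G_kD_kV_k^+=\gamma(I-\gamma\Pi_kT_{k+1})^{-1}\Pi_kD_kV_k .$$
The last expression has norm at most $Lb/K$. The middle one then shows that
$$\|V_k^+-V_k-G_kD_kV_k\|\le L^2b/K^2. \tag{16}$$
The same bound holds for $V_k^-$, with $-D_{k-1}$ in place of $D_k$. Since $h\|D_k-D_{k-1}\|\le L/K^2$, we obtain
$$\|V_k^++V_k^--2V_k\|\le(L+2L^2)b/K^2 .$$

By near-optimality, the vectors $e_k^\pm=V_{k\pm1}-V_k^\pm+\epsilon\mathbf 1$ are nonnegative. Summing around the cycle gives, in each coordinate,
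$$\sum_k(e_k^++e_k^-)=2K\epsilon-\sum_k(V_k^++V_k^--2V_k)\le2K\epsilon+\frac{(L+2L^2)b}{K}.$$
Every partial sum of the vectors $V_{k+1}-V_k^+$ therefore has coordinates between $-K\epsilon$ and this bound. Together with (16), the residuals $\rho_k=V_{k+1}-V_k-M_kV_k$ satisfy
$$\max_{k\le K}\Big\|\sum_{j<k}\rho_j\Big\|\le\frac{(L+3L^2)b}K+2K\epsilon. \tag{17}$$

*Sampling error.* Hoeffding's maximal inequality [30] states that the partial sums of independent centered variables with ranges of lengths $c_i$ ever exceed $x$ in absolute value with probability at most $2\exp(-2x^2/\sum c_i^2)$. Each coordinate of $\sum_j(\hat M_j-M_j)V_j$ is a sum of $N$ such variables, with $c_i\le2Lb/N$. A union bound over the states gives, with probability at least $1-\delta$,
$$\max_{k\le K}\Big\|\sum_{j<k}(\hat M_j-M_j)V_j\Big\|\le Lb\sqrt{\frac{2\log(2n/\delta)}N}. \tag{18}$$

*Conclusion.* The errors $d_k=\hat\Phi_kV_0-V_k$ satisfy
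$$d_k=\sum_{j<k}\big(\hat M_jd_j+(\hat M_j-M_j)V_j-\rho_j\big).$$
By (17), (18) and the discrete Gronwall inequality, $\|d_k\|\le\eta$. Since $V_K=V_0$, it follows that $\|(\hat\Phi_K-I)V_0\|_2\le\sqrt n\,\eta$. As $\hat\Phi_K\mathbf 1=\mathbf 1$, the singular value decomposition bounds the left side from below by $\hat\sigma\operatorname{dist}_2(V_0,\operatorname{span}\{\mathbf 1,\hat x\})$.

For the last assertion, the closed graph of $O_s$ gives $KM_{\lfloor Kt\rfloor}\to M_\gamma(t)$ boundedly and almost everywhere. Repeat the argument with $\Phi_\gamma(k/K)w$ in place of $V_k$, for any fixed $w$. Now $\sum_k\|\rho_k\|\to0$ by dominated convergence, and the bound in (18) tends to zero because $N\ge K$. So $\hat\Phi_K\to H_\gamma$ in probability, and the limit of $\hat\sigma$ is positive by (5). ∎

### A.8 Proof of Theorem 12

Each curve $\pi_s$ has a tubular neighborhood in the interior of $\Delta$. On it there is a smooth map $\tau_s$ to the circle with $\tau_s(\pi_s(t))=t$. Fix a smooth cutoff $\chi_s$, supported in this neighborhood and equal to $1$ near the curve. For a smooth periodic $w(t)$, put
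$$d_s(t)=-(B(t)w(t))_s,\qquad f_s(p)=\chi_s(p)\,\langle p,d_s(\tau_s(p))\rangle .$$
Then $\|f_s\|_{C^2}\le C\|w\|_{C^2}$, with $C$ independent of $w$.

At $p=\pi_s(t)$, the function $f_s$ has value $\langle p,d_s\rangle$ and differential $\langle\cdot,d_s\rangle+\langle\pi_s,\dot d_s\rangle\,d\tau_s$. At any time at which $w$ satisfies (4), the last term vanishes, and so $\psi_{f_s}(\pi_s)=d_s$. Suppose that $\|w\|_{C^2}$ is below a fixed small constant. By (F1) and (3), the model $(r,\Omega+f,\gamma)$ is then regular. At each such time it has optimal policy $\pi(t)$ and value $v(t)+w(t)$.

For part 1, take a small fixed vector $w_0$ of $H_\gamma$ outside $\operatorname{span}\{\mathbf 1,v(0)\}$, and let $w=\Phi_\gamma w_0$.

For part 2, let the observed times be $0=t_1<\dots<t_K<t_{K+1}=1$, with gaps $h_k=t_{k+1}-t_k$. Fix a smooth function $\varphi\ge0$ with compact support in $(0,1)$ and integral $1$. Put
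$$\varrho(t)=\frac{\sum_kh_k\,\varphi((t-t_k)/h_k)}{\sum_kh_k^2},\qquad w(t)=\Phi_\gamma(t)\Big(w_0+(H_\gamma^{-1}w_0-w_0)\int_0^t\varrho\Big).$$
Since $\int_0^1\varrho=1$, we have $w(0)=w(1)=w_0$. The function $w$ solves (4) near every $t_k$, so it is smooth and periodic. Since $\sum_kh_k^2\ge1/K$, both $\varrho$ and $\dot\varrho$ are $O(K)$. Hence $\|w\|_{C^2}\le C'K\|w_0\|$, with $C'$ independent of the observed times. This is small enough when $\|w_0\|\le c/K$. ∎

### A.9 Proof of Theorem 13

Suppose that (7) holds, and take a nontrivial compatible model with constants $\alpha,\beta$ as in (2). Let $\tilde v'=\alpha v'+\frac\beta{1-\gamma}\mathbf 1$. In state $s$, condition (1) for $(T',\tilde v',\pi')$ is the same as condition (1) for $(T(\theta_s),\tilde v(\theta_s),\pi(\theta_s))$, which holds. So $\pi'$ is optimal in $T'$ for this model.

Conversely, let $v'$ and $\pi'$ be the true value and optimal policy in $T'$. If $\pi'_s\in P_s$ for all $s$, then (3) gives (7). So if (7) fails, some $\pi'_s$ lies outside the compact set $P_s$.

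Choose a small smooth $f$ that vanishes near $P_s$, satisfies $f(\pi'_s)=0$, and has nonzero differential along $\Delta$ at $\pi'_s$. Replace $\Omega_s$ by $\Omega_s+f$. By (F1) and (3), the new model is regular and compatible, with unchanged values in the observed environments. In $T'$, the policy $\pi'$ still has value $v'$, but it now violates (3) in state $s$. It is therefore not optimal, and the data do not generalize to $T'$. ∎
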